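# Efficient and Fully Adaptive Composition of Replicable Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A replicable algorithm returns the same answer, with high probability, when it is rerun on fresh data with the same seed. To use such algorithms as subroutines, one needs a composition theorem. For $k$ subroutines that use $n$ samples each, a union bound gives a sample complexity of order $nk^2$, and Banihashem et al. (2026) recently obtained $\tilde O(nk)$. Their result has two limitations. First, the subroutines must be fixed in advance. Second, it relies on correlated sampling, for which general methods take time exponential in $k$.

We address both. For every constant $\eta>0$, we compose the subroutines of any adaptive program with $O(nk^{1+\eta})$ samples and polynomial overhead in time. The program may also choose the sample sizes adaptively. We attain $O(nk)$ samples with overhead $k^{O(\sqrt{\log k})}$, or with polynomial overhead if the subroutines are fixed. Our main tool is an efficient correlated sampler for distributions on sequences. It also rounds points of $\mathbb R^d$ with the noise sensitivity of spherical cubes in time $d^{1+o(1)}$, which makes sample-optimal replicable mean estimation efficient.

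## 1 Introduction

*Replicability* (Impagliazzo et al., 2022) asks that the result of an analysis not depend on which sample was drawn. An algorithm $A$ with sample size $n$ and random seed $r$ is $\rho$-replicable if, for every data distribution $D$ under consideration,

$$\mathbb P\big(A(S;r)\neq A(S';r)\big)\le\rho, \tag{1}$$

where $S,S'\sim D^n$ and $r$ are independent.

Most replicable learners are assembled from simpler replicable parts. Suppose that there are $k$ parts, each needing $n$ samples to satisfy (1) with a small constant. The standard analysis amplifies each part to replicability $\rho/k$ and takes a union bound, at a cost of $\tilde O(nk^2/\rho^2)$ samples. Banihashem et al. (2026) reduced the dependence on $k$ to nearly linear for a list of parts that is fixed in advance.

Learning algorithms seldom have this form. Boosting, gradient methods and decision tree learners choose each subroutine from earlier answers, and they may choose its accuracy in the same way. They are also meant to run in polynomial time. Even for the non-adaptive task of estimating $k$ means, the known efficient algorithms need nearly quadratically many samples in $k$ (Hopkins et al., 2024).

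We show that nearly linear composition is compatible with both adaptivity and efficiency. We assume that the analyst who chooses the subroutines is a program, which we may run on tentative answers before committing to a transcript. This holds whenever the subroutines are parts of a larger algorithm.

### 1.1 Related Work

**Replicable Composition:** Bun et al. (2023) relate replicability to differential privacy and perfect generalization. Composing through privacy gives $\tilde O(n^2k)$ samples for constant $\rho$. Banihashem et al. (2026) compose through perfect generalization and obtain $\tilde O(\sum_t n_t)$ for fixed subroutines with sample sizes $n_t$. We follow the outline of these works: make the output distributions stable, compose them, and apply correlated sampling.

Banihashem et al. also prove that $\Omega(nk^2)$ samples are necessary against an adversary who chooses each problem after receiving the earlier outputs. Our result does not conflict with this bound, because we can rerun the analyst. It shows that polynomially many reruns remove almost all of the gap.

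**Correlated Sampling and Rounding:** Parties who share a seed can sample from distributions $P$ and $Q$ so that they disagree with probability at most $2\,\mathrm{TV}(P,Q)$ (Kleinberg and Tardos, 2002; Holenstein, 2007). On sequences of length $k$, these methods take exponential time. Applying them one symbol at a time is efficient, but can lose a factor of $\sqrt k$. Barak et al. (2008) combine correlated sampling with the product rule for Hellinger distance.

Kindler et al. (2008) construct *spherical cubes*, a randomized rounding of $\mathbb R^d$ to nearby integer points that separates $x$ from $y$ with probability $O(\|x-y\|_2)$. It takes exponential time. Hopkins et al. (2024) show that optimal replicable mean estimation is computationally equivalent to rounding with a tiling of small surface area, and they leave efficient constructions open.

**Techniques:** We represent distributions by Poisson arrivals, as in Li and El Gamal (2018). Weighting several early arrivals, instead of selecting the first, is an idea that Liu et al. (2024) use to compress private mechanisms. Our recursion has the shape of Savitch's (1970) algorithm and of divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017). The new ingredient is a resampling step of bounded support that expands squared Hellinger distance by a factor arbitrarily close to one.

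### 1.2 Summary of Contributions

**Correlated Samplers:** Theorem 1 in Section 3 gives an exact sampler for any distribution on length-$k$ sequences that is specified by its next-symbol probabilities. It runs in polynomial time and disagrees on two distributions with probability at most $O(k^{\eta/2})$ times their Hellinger distance. For product distributions, the factor is constant and the time is almost linear. This gives efficient spherical cube rounding and settles the efficiency question for mean estimation.

**Replicability Filters:** Theorem 2 in Section 4 is our composition theorem. We borrow the term *filter*, for a stopping rule that enforces a budget, from Rogers et al. (2016).

> **Informal Theorem.** Suppose that a program makes at most $k$ calls to $\frac1{10}$-replicable algorithms. It chooses each algorithm and its sample size $n_t$ from the earlier answers, subject to $\sum_t n_t\le B$. For every constant $\eta>0$, the program can be executed $\rho$-replicably with $O(k^\eta B/\rho^2)$ samples and polynomial overhead.

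The table compares the bounds for $n_t=n$ and constant $\rho$.

| Method | Samples | Adaptive programs | Overhead in $k$ |
|---|---|---|---|
| Union bound | $\tilde O(nk^2)$ | yes | polynomial |
| Bun et al. | $\tilde O(n^2k)$ | yes | exponential |
| Banihashem et al. | $\tilde O(nk)$ | no | exponential |
| Theorem 2 | $O(nk)$ | no | polynomial |
| Theorem 2 | $O(nk^{1+\eta})$ | yes | polynomial |
| Theorem 2 | $O(nk)$ | yes | $k^{O(\sqrt{\log k})}$ |

## 2 Background on Replicability and Hellinger Distance

Answers lie in a countable set $\mathcal Y$. Logarithms are natural unless a base is shown.

**Definition 1 (Call).** A *call* consists of a $\frac1{10}$-replicable algorithm $A$, its sample size $n\ge1$, and a failure bound $\beta'$. For each $D$, some set of answers is *valid* for the call, and $A$ returns a valid answer with probability at least $1-\beta'$.

**Definition 2 (Analyst and Filter).** An *analyst* is a program that maps each finite sequence of answers to a new call or to a decision to halt. The *$(k,B,\beta)$-filter* halts the analyst just before the number of calls would exceed $k$, the sum of their sample sizes would exceed $B$, or the sum of their failure bounds would exceed $\beta$. A *transcript* is a sequence of answers that continues until the filtered analyst halts. It is *valid* if every answer is valid for its call.

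The coins of a randomized analyst can be included in the shared seed, so we take analysts to be deterministic.

For distributions on a countable set, the squared Hellinger distance is

$$h(p,q):=1-\sum_x\sqrt{p(x)q(x)}=\tfrac12\|\sqrt p-\sqrt q\|_2^2 .$$

By Cauchy–Schwarz, $\mathrm{TV}(p,q)\le\sqrt{2h(p,q)}$. Write $\mu\otimes\nu$ for the law of $(x,y)$ when $x\sim\mu$ and $y\sim\nu_x$. Expanding the definition gives the chain rule

$$h(\mu\otimes\nu,\mu'\otimes\nu')=h(\mu,\mu')+\sum_x\sqrt{\mu(x)\mu'(x)}\;h(\nu_x,\nu'_x). \tag{2}$$

A *process* $P$ of length $k$ assigns a next-symbol distribution $P_v$ to each prefix $v$ of length less than $k$. We also write $P$ for the law of the whole sequence, and $P(v)$ for the probability of the prefix $v$. The following two facts are known, and we prove them in Appendix A.

**Lemma 1 (Jayram, 2009; Foster et al., 2024, up to the constant).** For processes $P$ and $Q$ of length $k$,
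$$h(P,Q)\le10\sum_{|v|<k}Q(v)\,h(P_v,Q_v).$$

**Lemma 2 (Exponential Race).** Let $(E_x)$ be independent standard exponential variables. For finitely supported $p$, let $\mathrm{Race}(p):=\arg\min_xE_x/p(x)$. Then $\mathrm{Race}(p)\sim p$, and $\mathbb P(\mathrm{Race}(p)\ne\mathrm{Race}(q))\le2\,\mathrm{TV}(p,q)$.

We describe our algorithms with exact real arithmetic and a shared table of independent random variables. Appendix C replaces these with finite precision and a seed of polynomial length.

## 3 Correlated Samplers

A *query* to a process $P$ returns $P_v$ for a prefix $v$ of our choice.

**Theorem 1 (Correlated Sampler).** Fix $k\ge1$ and $\eta\in(0,1]$. There is an algorithm $\mathrm{Sample}(P;\omega)$ with seed $\omega$ that has the following properties. Let $P$ and $Q$ be processes of length $k$ whose next-symbol distributions have support size at most $s$.

1. $\mathrm{Sample}(P;\omega)$ has law $P$.
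2. With $\Lambda:=(4k)^\eta$,
$$\mathbb P_\omega\big(\mathrm{Sample}(P;\omega)\ne\mathrm{Sample}(Q;\omega)\big)\le\sqrt{8\Lambda\,h(P,Q)}.$$
3. It uses $(2k)^{O(1/\sqrt\eta)}$ queries and $(2k)^{O(1/\sqrt\eta)}\,\mathrm{poly}(s)$ further operations.

For product distributions, a variant satisfies items 1 and 2 with $\Lambda=2$. It uses $k$ queries and $k\,2^{O(\sqrt{\log 2k})}\,\mathrm{poly}(s)$ operations.

The sampler repeatedly replaces a distribution with a random distribution of small support. The next lemma, proved in Appendix B, says that this need barely increase distances.

**Lemma 3 (Stable Sparsification).** Fix $L\ge2$, and set $R:=\lceil125L^7e^{2L}\rceil+1$ and $\kappa:=e^{26/L^2}$. There is a random map $p\mapsto\hat p=\mathrm{Sparsify}(p)$ on finitely supported distributions such that, for all $p$ and $q$,

$$|\mathrm{supp}\,\hat p|\le R,\qquad \mathbb E\,\hat p=p,\qquad\mathbb E\,h(\hat p,\hat q)\le\kappa\,h(p,q).$$

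It can be evaluated with $|\mathrm{supp}\,p|\cdot\mathrm{poly}(R)$ operations.

It matters that $\kappa$ is close to one, since we apply the lemma at about $\log_2k$ levels. A factor of two per level would give no improvement on sampling one symbol at a time.

**Proof of Theorem 1.** Pad the sequences with a fixed symbol to length $2^\ell$, where $\ell=\lceil\log_2k\rceil$. Take $L=\sqrt{38/\eta}$. Since $\ell+1\le\log_2(4k)$ and $26/\log2<38$, we have $\kappa^{\ell+1}\le(4k)^\eta$.

For a prefix $v$ whose length is a multiple of $2^j$, let $P_v^{(j)}$ be the law of the next $2^j$ symbols. We define a sparse random approximation $\mathrm{Tree}_P(v,j)$ of this law.

- For $j=0$, return $\mathrm{Sparsify}(P_v)$.
- For $j\ge1$, compute $\mu=\mathrm{Tree}_P(v,j-1)$. For each $x\in\mathrm{supp}\,\mu$, compute $\nu_x=\mathrm{Tree}_P(vx,j-1)$. Return $\mathrm{Sparsify}(\mu\otimes\nu)$.

The seed supplies an independent copy of Sparsify for each pair $(v,j)$, and an independent race. The sampler outputs $\mathrm{Race}(\mathrm{Tree}_P(\emptyset,\ell))$.

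We prove by induction on $j$ that

$$\mathbb E\,\mathrm{Tree}_P(v,j)=P_v^{(j)},\qquad
\mathbb E\,h\big(\mathrm{Tree}_P(v,j),\mathrm{Tree}_Q(v,j)\big)\le\kappa^{j+1}h\big(P_v^{(j)},Q_v^{(j)}\big). \tag{3}$$

The case $j=0$ is Lemma 3. For $j\ge1$, let $\mu'$ and $\nu'_x$ be the distributions computed for $Q$. The pair $(\mu,\mu')$ uses randomness attached to prefixes of length less than $|v|+2^{j-1}$. For each fixed $x$, the pair $(\nu_x,\nu'_x)$ uses only prefixes of at least that length. The two pairs are therefore independent, and so $\mathbb E[\mu\otimes\nu]=P_v^{(j)}$.

By Cauchy–Schwarz and the first part of (3),
$$\mathbb E\sqrt{\mu(x)\mu'(x)}\le\sqrt{P_v^{(j-1)}(x)\,Q_v^{(j-1)}(x)}=:a(x).$$
We apply (2), then independence and the induction hypothesis, and then (2) again:

$$\mathbb E\,h(\mu\otimes\nu,\mu'\otimes\nu')
\le\kappa^j\Big[h\big(P_v^{(j-1)},Q_v^{(j-1)}\big)+\sum_xa(x)\,h\big(P_{vx}^{(j-1)},Q_{vx}^{(j-1)}\big)\Big]
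=\kappa^jh\big(P_v^{(j)},Q_v^{(j)}\big).$$

The copy of Sparsify at $(v,j)$ is independent of its inputs, so Lemma 3 completes the induction.

Items 1 and 2 follow from (3), Lemma 2, the bound $\mathrm{TV}\le\sqrt{2h}$ and Jensen's inequality. Each evaluation of Tree makes at most $R+1$ recursive evaluations. Since $R=e^{O(L)}$, there are $O((R+1)^\ell)=(2k)^{O(1/\sqrt\eta)}$ evaluations in all. This proves item 3.

For product distributions, index the copies of Sparsify by $(|v|,j)$ instead. The induction still holds, since it never used independence between different $\nu_x$. Now $\nu_x$ does not depend on $x$ and is computed only once, so there are $O(k)$ evaluations. Taking $\eta=1/\log_2(4k)$ gives $\Lambda=2$ and $R=2^{O(\sqrt{\log 2k})}$. ∎

**Corollary 1 (Efficient Spherical Cubes).** There is a random map $\mathrm{Round}:\mathbb R^d\to\mathbb Z^d$, computable with $d^{1+o(1)}$ operations, such that for all $x$ and $y$,
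$$\|\mathrm{Round}(x)-x\|_\infty<1,\qquad\mathbb P\big(\mathrm{Round}(x)\ne\mathrm{Round}(y)\big)\le\sqrt2\,\pi\,\|x-y\|_2 .$$

**Proof.** For $u\in\mathbb R$, let $p_u$ give mass $\cos^2(\pi(u-z)/2)$ to each integer $z$ with $|u-z|<1$. The curve $u\mapsto\sqrt{p_u}$ has speed $\pi/2$, so $h(p_u,p_{u'})\le\pi^2(u-u')^2/8$. By (2), $h$ is subadditive over products. Apply the product case of Theorem 1 to $p_{x_1}\times\dots\times p_{x_d}$. ∎

**Corollary 2 (Mean Estimation).** Consider distributions on $\mathbb R^d$ whose coordinates have variance at most one. The mean can be estimated $\rho$-replicably, with $\ell_\infty$ error at most $\epsilon$ with probability $1-\beta$, using
$$O\left(\frac{d}{\epsilon^2\rho^2}+\frac{\log(1/\beta)}{\epsilon^2}\right)$$
samples and time almost linear in the size of the sample.

**Proof.** Let $\mu$ be the mean and $\hat\mu$ the empirical mean of $n$ samples. Put $z=\frac\epsilon4\mathrm{Round}(4\hat\mu/\epsilon)$. Let $\tilde\mu$ be the coordinatewise median-of-means estimate. At the stated sample size, $\|\tilde\mu-\mu\|_\infty\le\epsilon/4$ except with probability $\min(\beta,\rho/8)$. Output $z$ if $\|z-\tilde\mu\|_\infty\le3\epsilon/4$, and output $\tilde\mu$ otherwise.

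When $\tilde\mu$ is accurate, the error is at most $\epsilon$. If also $\|\hat\mu-\mu\|_2\le\epsilon/4$, the output is $z$. This last condition fails with probability at most $16d/(n\epsilon^2)$. Two runs satisfy $\mathbb E\|\hat\mu-\hat\mu'\|_2\le\sqrt{2d/n}$, so their values of $z$ differ with probability at most $8\pi\sqrt{d/n}/\epsilon$. A union bound gives $\rho$-replicability. ∎

The leading term matches the lower bound of Hopkins et al. (2024) up to logarithmic factors.

## 4 Replicability Filters

We now state the composition theorem. Its sample size depends on the individual calls only through the budget $B$.

**Theorem 2 (Replicability Filter).** Fix $\rho\in(0,1)$, $\eta\in(0,1]$, and an analyst subject to the $(k,B,\beta)$-filter. Let $N=\lceil C\Lambda B/\rho^2\rceil$, where $\Lambda=(4k)^\eta$ and $C$ is a sufficiently large absolute constant. There is a $\rho$-replicable algorithm that uses at most $4N$ samples and returns a transcript that is valid with probability at least $1-5\beta$.

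The algorithm evaluates the analyst on $(2k)^{O(1/\sqrt\eta)}$ histories. For each history, it runs the requested subroutine $O((N/n)\log N)$ times, where $n$ is that subroutine's sample size. The remaining work is that of the sampler in Theorem 1, with $s=O(\log N)$.

If the calls are fixed in advance, the same holds with $\Lambda=2$, with $O(k)$ histories, and with the product sampler.

Taking $\eta=1/\log_2(4k)$ gives $O(B/\rho^2)$ samples for every adaptive analyst. By the mean estimation lower bound cited above, this rate is optimal up to logarithmic factors, even for fixed calls.

As an example, consider a statistical query with values in $[0,1]$ and tolerance $\tau$. It can be answered $\frac1{10}$-replicably with failure probability $\beta'$ using $O(\log(2/\beta')/\tau^2)$ samples (Impagliazzo et al., 2022). Taking $\beta'=\beta/(5k)$ gives the following.

**Corollary 3 (Statistical Query Algorithms).** For every constant $\eta>0$, an algorithm that makes $k$ adaptive statistical queries of tolerance $\tau$ can be simulated $\rho$-replicably, with failure probability $\beta$ and polynomial overhead, using $O\big(k^{1+\eta}\log(2k/\beta)/(\tau^2\rho^2)\big)$ samples.

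To prove Theorem 2, we define two processes on transcripts, one from the sample and one from the population. Lemma 1 lets us compare them along the population process, whose choices do not depend on the sample. A final check on held-out data keeps the failure probability independent of $\rho$.

**Proof of Theorem 2.**

*Smoothing one call.* Let $\varphi:[0,1]\to[0,\pi/2]$ equal $0$ on $[0,0.6]$, equal $\pi/2$ on $[0.7,1]$, and be linear in between. For a distribution $w$ on $\mathcal Y$, write $w^*=\max_yw(y)$. Let the *trial* $q_w$ return $y$ with probability $\sin^2\varphi(w(y))$, and return $\bot$ otherwise. At most one answer $y$ has a positive angle $\varphi(w(y))$, and $q_w(\bot)=0$ if $w^*\ge0.7$.

Put $a=\varphi(w^*)$ and $b=\varphi(w'^*)$. If both are positive and belong to different answers, then $h(q_w,q_{w'})=1-\cos a\cos b\le(a^2+b^2)/2$. Otherwise $h(q_w,q_{w'})=1-\cos(a-b)\le(a-b)^2/2$. Since $\varphi$ is $5\pi$-Lipschitz, in both cases

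$$h(q_w,q_{w'})\le\tfrac12\sum_y\big(\varphi(w(y))-\varphi(w'(y))\big)^2\le124\,\|w-w'\|_2^2. \tag{4}$$

Given $w_1,\dots,w_J$, run the trials $q_{w_1},\dots,q_{w_J}$ independently. Let $K(w_1,\dots,w_J)$ be the law of $(j,y)$, where $j$ is the first trial to return an answer and $y$ is that answer. The outcome is $\bot$ if every trial returns $\bot$. This law has support size at most $J+1$.

*The two processes.* The shared seed consists of $\omega$ and independent subroutine seeds $r_{t,j}$. Draw independent samples $S\sim D^N$ and $\tilde S\sim D^{2N}$.

Let $v$ be a prefix of length $t-1$. Call it *live* if the filtered analyst makes another call after receiving the answers in $v$. An adaptive analyst is halted at the first $\bot$, while a fixed list of calls continues regardless. For live $v$, let the call be $A$, with sample size $n=n(v)$ and failure bound $\beta(v)$. Put
$$m=\lfloor N/n\rfloor\ge N/(2n),\qquad J=\lceil\log_3m\rceil .$$
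For $j\le J$, define three distributions of the output of $A(\,\cdot\,;r_{t,j})$:

- $w_j$ is its law on a sample from $D^n$.
- $\hat w_j$ is its empirical distribution over the first $m$ batches of size $n$ in $S$.
- $\tilde w_j$ is its empirical distribution over $\lceil m2^{-j}\rceil$ batches of size $n$ in $\tilde S$, with disjoint batches for different $j$.

The last item uses at most $m+J\le2m$ batches, so $\tilde S$ is large enough. Define
$$P^S_v=K(\hat w_1,\dots,\hat w_J),\qquad P^D_v=K(w_1,\dots,w_J).$$
At prefixes that are not live, both processes emit a padding symbol. If the calls are fixed, both processes are product distributions given $S$ and the seeds.

*The algorithm.* Compute $X^S=\mathrm{Sample}(P^S;\omega)$. Say that a sequence *passes* if it contains no $\bot$ and each of its symbols $(j,y)$ satisfies
$$\tilde w_j(y)>0.5\qquad\text{and}\qquad\tilde w_i^*<0.8\ \text{ for all }i<j,$$
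where these distributions are those of the preceding prefix. If $X^S$ passes, return its answers. Otherwise, run the analyst directly, with fresh samples and a fresh seed for each call, and return that transcript. This uses at most $3N+B\le4N$ samples. The running time follows from Theorem 1.

*Estimates at a fixed prefix.* Fix a live $v$. Since $\sum_yw_j(y)^2\le w_j^*$, the replicability of $A$ gives $\mathbb E[1-w_j^*]\le0.1$. Evaluating $\tilde w_j$ at a mode of $w_j$ gives $\mathbb E[1-\tilde w_j^*]\le0.1$ as well. By Markov's inequality,

$$\mathbb P(w_j^*<0.7)\le\tfrac13,\qquad\mathbb P(\tilde w_j^*<0.8)\le\tfrac12. \tag{5}$$

Conditionally on all the seeds,

$$\mathbb E\|\hat w_j-w_j\|_2^2\le1/m,\qquad\mathbb E\|\tilde w_j-w_j\|_2^2\le2^j/m. \tag{6}$$

Let $I_j$ be the event that $w_i^*<0.7$ for all $i<j$. It depends only on the seeds, and $\mathbb P(I_j)\le3^{-(j-1)}$. Applying (2) to successive trials gives
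$$h(P_v^S,P_v^D)\le\sum_{j\le J}\mathbf 1_{I_j}\,h(q_{\hat w_j},q_{w_j}).$$
Hence, by (4) and (6),

$$\mathbb E\,h(P_v^S,P_v^D)\le\frac32\cdot\frac{124}m\le\frac{372\,n(v)}N. \tag{7}$$

*Replicability.* The weight $P^D(v)$ depends only on the seeds of steps before $t$. The distance $h(P_v^S,P_v^D)$ depends only on $S$ and the seeds of step $t$. They are therefore independent. The filter ensures that $\sum_{v\text{ live}}P^D(v)n(v)\le B$. Lemma 1 and (7) now give
$$\mathbb E\,h(P^S,P^D)\le3720\,B/N.$$
Let $X^D=\mathrm{Sample}(P^D;\omega)$. By Theorem 1 and Jensen's inequality,

$$\mathbb P(X^S\ne X^D)\le\sqrt{29760\,\Lambda B/N}. \tag{8}$$

Next we bound the probability that $X^D$ does not pass. Given the samples and all subroutine seeds, $X^D$ has law $P^D$. Its first $t-1$ symbols are therefore independent of $\tilde S$ and the seeds of step $t$. Condition on these symbols forming a live prefix $v$.

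The next symbol is $\bot$ with probability at most $3^{-J}\le1/m$. If it is $(j,y)$, then $I_j$ holds and $w_j(y)>0.6$. In that case, the check can fail only if, for some $i$, the event $I_i$ holds and $\|\tilde w_i-w_i\|_2\ge0.1$. By (6), this has probability at most
$$\sum_{i\ge1}3^{-(i-1)}\cdot\frac{100\cdot2^i}m=\frac{600}m.$$
Summing over steps and using the filter, $X^D$ fails to pass with probability at most $1202B/N$.

For large $C$, this bound and (8) sum to at most $\rho/2$. Each run thus returns the answers in $X^D$ with probability at least $1-\rho/2$. Since $X^D$ depends only on $D$ and the shared seed, the algorithm is $\rho$-replicable.

*Validity.* For a live $v$ of length $t-1$, let $F(v)$ be the following event: for some $j$, we have $\tilde w_i^*<0.8$ for all $i<j$, and $\tilde w_j$ gives mass more than $0.5$ to invalid answers. The $\tilde w_j$ are independent, and the expected invalid mass of each is at most $\beta(v)$. By (5) and Markov's inequality,
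$$\mathbb P(F(v))\le\sum_{j\ge1}2^{-(j-1)}\cdot2\beta(v)=4\beta(v).$$

Let $V_t$ be the first $t-1$ symbols of $X^S$. Given the samples and all subroutine seeds, the law of $V_t$ depends only on $S$ and the seeds of steps before $t$. So $V_t$ is independent of $\tilde S$ and the seeds of step $t$, which together determine each $F(v)$.

If $X^S$ passes and contains an invalid answer, then $F(V_t)$ occurs for some live $V_t$. This has probability at most
$$4\,\mathbb E\sum_{t:\,V_t\text{ live}}\beta(V_t)\le4\beta.$$
The direct run is invalid with probability at most $\beta$, by a union bound conditional on each history. The total is at most $5\beta$. ∎

## 5 Future Directions

For adaptive analysts, we obtain polynomial time at the cost of a factor $k^\eta$ in samples, or a constant factor at the cost of quasi-polynomial time. We do not know whether both costs can be avoided together. Our constants are also large, and a practical version would need a much smaller support size in Lemma 3. Finally, our filter fixes $B$ in advance. It would be useful to have a version whose sample size tracks the cost of the transcript that is actually produced.

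## Appendix A: Hellinger and Coupling Inequalities

**Proof of Lemma 1.** Put $a(v)=\sqrt{P(v)Q(v)}$. For $|v|<k$,
$$a(v)-\sum_xa(vx)=a(v)\,h(P_v,Q_v).$$
Stop each sequence at its first prefix with $P(v)>4Q(v)$, or at length $k$ if there is none. Let $W$ be the set of stopped prefixes, and let $W_+\subseteq W$ contain those with $P(v)>4Q(v)$. Strictly before stopping, $a(v)\le2Q(v)$. Telescoping gives
$$\Delta:=1-\sum_{v\in W}a(v)\le2\sum_{|v|<k}Q(v)\,h(P_v,Q_v).$$
Both $P$ and $Q$ sum to one on $W$. Also, $(u-1)^2/2\ge u/4$ for $u\ge2$. Hence
$$\Delta=\tfrac12\sum_{v\in W}\big(\sqrt{P(v)}-\sqrt{Q(v)}\big)^2\ge\tfrac14\sum_{v\in W_+}a(v).$$
Every element of $W\setminus W_+$ has length $k$, so $h(P,Q)\le1-\sum_{W\setminus W_+}a(v)\le5\Delta$. ∎

**Proof of Lemma 2.** The variables $E_x/p(x)$ are independent exponentials with rates $p(x)$, which gives the first claim. Write $\tau=\mathrm{TV}(p,q)$. If $p(x),q(x)>0$, then integrating over $E_x$ shows that $x$ wins both races with probability
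$$\Big(\sum_y\max\Big\{\frac{p(y)}{p(x)},\frac{q(y)}{q(x)}\Big\}\Big)^{-1}\ge\frac{\min\{p(x),q(x)\}}{1+\tau}.$$
Summing over $x$, the races agree with probability at least $(1-\tau)/(1+\tau)\ge1-2\tau$. ∎

## Appendix B: Proof of Lemma 3

### B.1 Construction

Define the continuous function
$$f(z)=\begin{cases}z,&0\le z\le L,\\ 2L-z,&L\le z\le2L-2,\\ 2e^{L-1-z/2},&z\ge2L-2.\end{cases}$$
Let $g(z)=e^{z/2}f(z)$ for $z\ge0$, and let $g=0$ on $[-\infty,0]$. Since $f/2+f'\ge0$, the function $g$ is nondecreasing. For $z\ge0$, it satisfies $\min(z,1)\le g(z)\le e^L$. Direct integration gives

$$F:=\int_0^\infty f^2=\frac{2L^3+4}3\le L^3,\qquad F_1:=\int_0^\infty f'^2=2L-1\le\frac{3F}{L^2},\qquad\int_0^\infty ff'=0. \tag{9}$$

For each label $x$, the shared randomness contains an independent unit-rate Poisson process $\Gamma_{x,1}<\Gamma_{x,2}<\cdots$. Given $p$, the point $(x,l)$ *arrives* at time $\Gamma_{x,l}/p(x)$. Let $T_1<T_2<\cdots$ be the arrival times, and let $X_1,X_2,\dots$ be their labels. Set

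$$z_i=\log\frac{T_{R+1}}{T_i},\qquad\hat p=\frac{\sum_{i\le R}g(z_i)^2\,\delta_{X_i}}{\sum_{i\le R}g(z_i)^2}.$$

The support has size at most $R$. Only the first $R+1$ points of each label in $\mathrm{supp}\,p$ are needed, which gives the bound on operations.

We use two standard properties of Poisson processes.

1. The $T_i$ form a unit-rate Poisson process. The $X_i$ are i.i.d. with law $p$ and are independent of the times.
2. Up to their order, $z_1,\dots,z_R$ are i.i.d. standard exponential variables.

The weights depend only on the times, so the first property gives $\mathbb E\,\hat p=p$. It remains to prove the Hellinger bound.

### B.2 A Path Between the Two Outputs

Assume $p\ne q$, and define $\theta\in(0,\pi/2]$ by $h(p,q)=1-\cos\theta$. For $t\in[0,\theta]$, let
$$\sqrt{p_t}=\frac{\sin(\theta-t)\sqrt p+\sin(t)\sqrt q}{\sin\theta}.$$
This is the unit-speed arc from $\sqrt p$ to $\sqrt q$ on the sphere. For $0<t<\theta$, the distribution $p_t$ is positive on $U=\mathrm{supp}\,p\cup\mathrm{supp}\,q$. Under $p_t$, the score $s_t=\partial_t\log p_t$ has mean $0$ and variance $4\|\partial_t\sqrt{p_t}\|_2^2=4$.

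For $x\in U$ and $l\le R+1$, put $y_{x,l}(t)=p_t(x)/\Gamma_{x,l}$. Let $y_*(t)$ be the $(R+1)$-st largest of these numbers, and define
$$b_{x,l}(t)=g\big(\log(y_{x,l}(t)/y_*(t))\big).$$
The function $y_*$ is positive and Lipschitz on $[0,\theta]$, and $g\circ\log$ is Lipschitz on $[0,\infty)$. So the vector $b(t)$ is Lipschitz in $t$.

Almost surely, $b(t)\ne0$ for every $t$. Indeed, $b(t)=0$ requires three points to have the same positive value of $y$, and these points must have different labels. For two given points with different labels, taking square roots turns a tie into an equation $c_1\sin(\theta-t)+c_2\sin t=0$. Almost surely $(c_1,c_2)\ne(0,0)$, and then there is at most one solution in $[0,\theta]$. At that solution, an independent third point has the same positive value with probability zero. There are only finitely many triples.

Thus $u(t)=b(t)/\|b(t)\|_2$ is a Lipschitz path on the unit sphere. Let $\lambda$ be its length. We have $\hat p(x)=\sum_lu_{x,l}(0)^2$ and $\hat q(x)=\sum_lu_{x,l}(\theta)^2$. By Cauchy–Schwarz,

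$$h(\hat p,\hat q)\le1-\langle u(0),u(\theta)\rangle\le G(\lambda^2),\qquad\text{where }G(y):=1-\cos\min(\sqrt y,\pi).$$

The function $G$ is nondecreasing and concave, with $G(0)=0$. We show below that

$$\mathbb E\|\dot u(t)\|_2^2\le\kappa\qquad\text{for every }t\in(0,\theta). \tag{10}$$

Given (10), Cauchy–Schwarz and Tonelli's theorem yield $\mathbb E\lambda^2\le\kappa\theta^2$. By concavity,
$$\mathbb E\,h(\hat p,\hat q)\le G(\kappa\theta^2)\le\kappa\,G(\theta^2)=\kappa\,h(p,q),$$
which is the bound in the lemma.

### B.3 Bounding the Speed

Fix $t\in(0,\theta)$, and number the points in order of arrival under $p_t$. Almost surely there are no ties, and none of $z_1,\dots,z_R$ is a breakpoint of $f$. Near $t$, only the first $R$ coordinates of $b$ are nonzero. Write $\sigma_i=s_t(X_i)$ for $i\le R$, and $\sigma_0=s_t(X_{R+1})$. Then $\dot z_i=\sigma_i-\sigma_0$, so

$$\dot b_i+\tfrac12\sigma_0b_i=g'(z_i)\,\sigma_i-\big(g'(z_i)-\tfrac12g(z_i)\big)\,\sigma_0 .$$

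The vector $\|b\|_2\,\dot u$ is the projection of $\dot b$ orthogonal to $b$. Hence $\|\dot u\|_2\le\|\dot b+\frac12\sigma_0b\|_2/\|b\|_2$. Given the times, $\sigma_0,\dots,\sigma_R$ are independent with mean $0$ and variance $4$. With $\psi=g'^2+(g'-g/2)^2$, this gives

$$\mathbb E\|\dot u\|_2^2\le4\,\mathbb E\left[\frac{\sum_{i\le R}\psi(z_i)}{\sum_{i\le R}g(z_i)^2}\right].$$

The right side is symmetric in the $z_i$, so we may now treat them as i.i.d. standard exponentials. By (9),
$$\mathbb E\,g(z_1)^2=F,\qquad\mathbb E\,\psi(z_1)=\int_0^\infty\big[(f/2+f')^2+f'^2\big]=F/4+2F_1.$$
Let $Y=\frac1{(R-1)F}\sum_{i=2}^Rg(z_i)^2$, which has mean one. In the $i$-th term of the ratio, drop $g(z_i)^2$ from the denominator. Independence then gives

$$\mathbb E\|\dot u\|_2^2\le\frac R{R-1}\Big(1+\frac{8F_1}F\Big)\,\mathbb E\frac1Y. \tag{11}$$

We bound the last factor using two moments of $Y$. Since $g^2\le e^{2L}$,
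$$\mathrm{Var}\,Y\le\frac{e^{2L}}{(R-1)F}.$$
For the negative moment, let $Z$ be the maximum of five independent standard exponentials. Since $\mathbb P(Z\le z)\le z^5$,
$$\mathbb E\min(Z,1)^{-4}\le1+\int_1^\infty y^{-5/4}\,dy=5.$$
The average of $R-1$ terms equals the mean of the averages over all five-element subsets. Each such average is at least one fifth of its largest term. By convexity,
$$\mathbb E\,Y^{-2}\le25F^2\,\mathbb E\,g(Z)^{-4}\le125F^2.$$
By Cauchy–Schwarz and the choice of $R$,
$$\mathbb E\frac1Y=1+\mathbb E\frac{1-Y}Y\le1+\sqrt{\frac{125Fe^{2L}}{R-1}}\le1+\frac1{L^2}.$$
The right side of (11) is therefore at most $(1+L^{-2})^2(1+24L^{-2})\le\kappa$. This proves (10) and the lemma. ∎

## Appendix C: Finite Precision and Short Seeds

Suppose that symbols are strings of bounded length. Suppose also that a query returns the support of $P_v$ exactly, and its log-probabilities to any requested precision. Our applications, on rational inputs, allow such queries: their probabilities are products of squared sines and cosines of rational multiples of $\pi$. Let $M$ be a worst-case bound on the number of random variables that the sampler reads. Theorem 1 provides such a bound. Fix $\delta\in(0,1)$.

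**Precision.** Store all weights as logarithms, and put $\gamma=\delta/(4MR)$. Each copy of Sparsify is used at most once. Its randomness is independent of its input and of whether it is used. Its smallest gap $z_R$ is the minimum of $R$ standard exponentials, so $\mathbb P(z_R<\gamma)\le R\gamma$. In the final race, the two smallest log arrival times are within $\gamma$ with probability at most $\gamma$. Except with probability $\delta/2$, all these gaps are at least $\gamma$.

On that event, suppose that a copy of Sparsify knows its input log-weights and the values $\log\Gamma_{x,l}$ to within $\xi\le\gamma/8$. It then identifies the set of the first $R$ arrivals correctly, and knows each $z_i$ to within $4\xi$. The function $\log g$ is $O(1/\gamma)$-Lipschitz on $[\gamma/2,\infty)$. So the output has the correct support, and its log-weights have error $O(\xi/\gamma)$.

The recursion has depth $O(\log2k)$, so $O(\log(2k)\log(M/\delta))$ bits of precision reproduce the exact output. Generating the logarithms of the random variables from uniform bits takes $O(\log(M/\delta))$ further bits each, except with total probability $\delta/2$. The finite-precision sampler thus agrees with the exact one with probability at least $1-\delta$. This adds $\delta$ to each failure probability and $2\delta$ to each disagreement probability.

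**Seeds.** Two runs together read at most $2M$ entries of the table. Replace the table with a $2M$-wise independent function of the index, such as a random polynomial over a large finite field. Any $2M$ adaptive reads have the same joint law as before, so all guarantees about one or two runs are unchanged. The seed length and evaluation time are polynomial in $M$, the index length and the precision. In the product case, use a separate function for each copy of Sparsify and for the race. Each is read at only $\mathrm{poly}(R,s)$ places, so the total time remains almost linear in $k$.
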